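\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\R}{\mathbb{R}}

\title{Beyond Star Monotonicity: Zarantonello-type Surjectivity Theorems under the Weak Minty Condition}
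\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Brito, Lara and Yuan proved that $\Id+cT$ is surjective for all $c>0$ when a set-valued operator $T$ on a real Hilbert space is star-monotone and belongs to one of four topological frameworks. We extend their theorem in two directions. First, the four frameworks are replaced by weaker local conditions, and the condition in force may change arbitrarily from point to point. Second, star monotonicity is replaced by the weak Minty condition $\ip{u}{x-x^\ast}\geq-\rho\norm{u}^2$ with any $\rho\geq0$. We obtain surjectivity for every $c>\rho$ under an inequality on a single sphere about $x^\ast$. This inequality is void for $\rho=0$ and holds whenever $T$ is differentiable at its zero $x^\ast$. The range $c>\rho$ and the constant in the inequality are optimal, and the local conditions cannot be waived at even one point. For compact perturbations of maximally monotone operators, we prove surjectivity when a local index is nonzero; for continuous maps on $\R^n$, no weaker local hypothesis suffices. Consequently, proximal steps exist throughout the known convergence range of the relaxed proximal point algorithm, without Lipschitz or growth assumptions.
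\end{abstract}

\section{Introduction}\label{sec:1}

Consider a set-valued operator $T$ on a real Hilbert space $H$. A proximal step from $p\in H$ with parameter $c>0$ is a solution $x$ of
\begin{equation}\label{eq:step}
 p\in x+cT(x).
\end{equation}
We ask when \eqref{eq:step} is solvable for every $p$ if, for some $x^\ast\in H$ and $\rho\geq0$,
\begin{equation}\label{eq:WM}
 \ip{u}{x-x^\ast}\geq-\rho\norm{u}^2,\qquad\forall\,(x,u)\in\gph(T).
\end{equation}
An operator satisfying \eqref{eq:WM} is \emph{star $\rho$-cohypomonotone at $x^\ast$}. For a zero $x^\ast$ of $T$, this is the weak Minty condition of nonconvex--nonconcave minimax optimization \cite{DDJ,GTHG}, and its case $\rho=0$ is star monotonicity.

Brito, Lara and Yuan \cite[Theorem~3.1]{BLY} proved that a star-monotone operator with nonempty closed convex values satisfies $\ran(\Id+cT)=H$ for all $c>0$ in each of the following frameworks:
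\begin{enumerate}[label=(Z\arabic*),leftmargin=2.8em,itemsep=0pt]
 \item $T$ is lower semicontinuous and compact on bounded sets;
 \item $T$ is weak-to-norm lower semicontinuous;
 \item $T$ is upper semicontinuous and compact on bounded sets;
 \item $T$ is norm-to-weak upper semicontinuous, with weakly compact values, and satisfies Condition $(M)$.
\end{enumerate}
They showed that these frameworks are pairwise incomparable and that the conclusion can fail for every $\rho>0$ \cite[Proposition~3.9 and Remark~3.10]{BLY}. For $\rho>0$, they obtained surjectivity for $c<1/(\rho L^2)$ under the growth bound $\norm{u}\leq L\norm{x-x^\ast}$ \cite[Remark~3.14]{BLY}, and left further extensions open.

Algorithms, however, need large parameters. The convergence theory of the relaxed proximal point method under \eqref{eq:WM} requires $c>\rho$, and full domain of the resolvent is a hypothesis there \cite[Assumption~I]{EPLP}; see \cite{Alc} for convergence in Hilbert spaces. Full domain is known for $c>\rho$ under maximal \emph{pairwise} cohypomonotonicity \cite{BMW}. It is also known for $c<1/L$ when $T$ is the sum of an $L$-Lipschitz map and a maximally monotone operator, as used in \cite{AKW}. When $\rho L\geq1$, neither $]0,1/L[$ nor $]0,1/(\rho L^2)[$ contains a parameter $c>\rho$.

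The counterexample in \cite{BLY} has a kink at $x^\ast$, and we show that this is essential. For instance, if $T:\R^n\to\R^n$ is continuous, satisfies \eqref{eq:WM} at a zero $x^\ast$, and is differentiable at that one point, then \eqref{eq:step} is solvable for every $p$ and every $c>\rho$.

We build on several classical ideas. Galerkin limits under Condition $(M)$ are due to Br\'ezis \cite{Brezis}, and we use them with nets as in \cite{BLY}. Their combination with Borsuk's theorem is familiar from the theory of $A$-proper maps \cite{Petryshyn}. Maps of mixed semicontinuity occur in differential inclusions \cite{FG,Tol}, where lower semicontinuity is usually required on an open set. Here the points of each type form arbitrary sets, and two topologies are involved. Our main technical step is a truncation of $T$ on a compactification of the ball, which allows the selection and Galerkin methods to be used together (Proposition~\ref{prop:reduction}).

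\medskip
{\bf Our contributions:}
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
 \item \emph{Existence.} Theorem~\ref{thm:main} gives surjectivity for all $c>\rho$ under pointwise hypotheses. Its case $\rho=0$ strictly contains \cite[Theorem~3.1]{BLY}.
 \item \emph{Sharpness.} The parameter range and the constant in the sphere condition are optimal, one exceptional point can destroy surjectivity, and (Z4) needs a supplement when $\rho>0$ (Examples~\ref{ex:sharp} and~\ref{ex:onepoint}).
 \item \emph{Constraints and a converse.} Theorem~\ref{thm:index} allows a maximally monotone summand with arbitrary domain. Theorem~\ref{thm:converse} characterizes the germs of continuous maps on $\R^n$ that force surjectivity.
\end{enumerate}

Section~\ref{sec:2} fixes definitions and tools, and Section~\ref{sec:3} contains the surjectivity results. Section~\ref{sec:4} draws consequences for proximal methods and minimax problems. We close with a summary in Section~\ref{sec:5}.

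\section{Preliminaries and Basic Definitions}\label{sec:2}

We assume $H\neq\{0\}$. Weak convergence is written $\rightharpoonup$, open and closed balls are $B(x,r)$ and $\overline B(x,r)$, and $P_E$ is the orthogonal projection onto a closed subspace $E$.

An operator $T$ is \emph{lower semicontinuous at $x$} if $\dist(u,T(x'))\to0$ as $x'\to x$, for every $u\in T(x)$. It is \emph{weak-to-norm lower semicontinuous at $x$} if this holds as $x'\to x$ in the weak topology. It is \emph{upper semicontinuous at $x$} (respectively, \emph{norm-to-weak upper semicontinuous at $x$}) if each open (respectively, weakly open) set containing $T(x)$ contains $T(x')$ for all $x'$ in some ball about $x$. It is \emph{compact on bounded sets} if images of bounded sets are relatively norm compact.

A \emph{cusco} is an upper semicontinuous map with nonempty compact convex values. On a metric space, a map $\Phi$ is upper semicontinuous at $x$ with $\Phi(x)$ compact if and only if, whenever $x_n\to x$ and $v_n\in\Phi(x_n)$, a subsequence of $\{v_n\}$ converges to a point of $\Phi(x)$.

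Condition $(M)$ in (Z4) requires $u\in T(x)$ whenever a net $(x_\alpha,u_\alpha)$ in $\gph(T)$ satisfies $x_\alpha\rightharpoonup x$, $u_\alpha\rightharpoonup u$ and $\limsup_\alpha\ip{u_\alpha}{x_\alpha-x}\leq0$. We use the following local variant.

\begin{definition}[Condition $(M_\rho)$]\label{def:M}
Let $T$ satisfy \eqref{eq:WM}. We call $(u,d)\in H\times\R$ a \emph{limit pair} at $x$ if there is a net $(x_\alpha,u_\alpha)$ in $\gph(T)$, with $\{x_\alpha\}$ bounded, such that
\[
 x_\alpha\rightharpoonup x,\qquad u_\alpha\rightharpoonup u,\qquad \ip{u_\alpha}{x_\alpha-x}\to d.
\]
We say that \emph{$(M_\rho)$ holds at $x$} if every limit pair at $x$ satisfies:
\begin{enumerate}[label=(M\arabic*),leftmargin=3em,itemsep=0pt]
 \item if $d<0$, then $u\in T(x)$;
 \item $\ip{u}{x-x^\ast}+d\geq-\rho\norm{u}^2$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:M}
Condition $(M)$ implies (M1). Since $\ip{u_\alpha}{x_\alpha-x^\ast}\to\ip{u}{x-x^\ast}+d$, requirement (M2) says that \eqref{eq:WM} survives weak limits, and it is automatic when $\rho=0$. If $T$ is compact on bounded sets, or if $\dim H<\infty$, then $u_\alpha\to u$ in norm. In that case $d=0$ and $(M_\rho)$ holds everywhere, whatever the value of $\rho$ in \eqref{eq:WM}.
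\end{remark}

\begin{theorem}[Michael {\cite[Theorem $3.2''$]{Michael}}]\label{thm:michael}
A lower semicontinuous map from a compact Hausdorff space to the nonempty closed convex subsets of a Banach space has a continuous selection.
\end{theorem}

Let $\Omega$ be a bounded open subset of a Hilbert space. A \emph{compact field} on $\overline\Omega$ is a map $\Psi=\Id+\Phi$, where $\Phi$ is a cusco with relatively compact range. A \emph{homotopy} of compact fields is defined in the same way, with $\Phi$ given on $[0,1]\times\overline\Omega$. In finite dimensions, every cusco on $\overline\Omega$ is a compact field.

\begin{theorem}[Topological degree \cite{CL,Ma}]\label{thm:degree}
Each compact field $\Psi$ without zeros on $\partial\Omega$ has an integer degree $\deg(\Psi,\Omega)$ with the following properties.
\begin{enumerate}[label=\textnormal{(D\arabic*)},leftmargin=3em,itemsep=0pt]
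 \item $\deg(\Id-z,\Omega)=1$ for $z\in\Omega$, and a field of nonzero degree has a zero.
 \item The degree is unchanged if $\Omega$ is replaced by an open subset containing all the zeros.
 \item The degree is constant along homotopies without zeros on $\partial\Omega$.
 \item \textnormal{(Borsuk)} If $\Omega=B(z,r)$ and $\Psi(z-h)=-\Psi(z+h)$ for $\norm h\leq r$, the degree is odd.
\end{enumerate}
\end{theorem}

We also use the identity
\begin{equation}\label{eq:identity}
 \norm{x+2\rho u}^2=\norm{x}^2+4\rho\bigl(\ip{u}{x}+\rho\norm{u}^2\bigr),
\end{equation}
whose pairwise form links cohypomonotonicity to nonexpansive resolvents \cite{BMW}. For $c>\rho>0$, moreover,
\begin{equation}\label{eq:mu}
 \frac{2\rho}{c}(x+cu)=x+2\rho u+\mu x,\qquad \mu:=\frac{2\rho}{c}-1\in\,]-1,1[.
\end{equation}

\section{Zarantonello-type Theorems}\label{sec:3}

\subsection{Surjectivity Beyond Star Monotonicity}

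We begin with the statement of the main theorem.

\begin{theorem}[Surjectivity under the weak Minty condition]\label{thm:main}
Let $T:H\rightrightarrows H$ have nonempty closed convex values and satisfy \eqref{eq:WM} with $\rho\geq0$. Suppose that each $x\in H$ satisfies at least one of the following conditions, which may depend on $x$:
\begin{enumerate}[label=\textnormal{(P\arabic*)},leftmargin=3em,itemsep=0pt]
 \item $T$ is weak-to-norm lower semicontinuous at $x$;
 \item $T$ is lower semicontinuous at $x$, and $(M_\rho)$ holds at $x$;
 \item $T$ is norm-to-weak upper semicontinuous at $x$, $T(x)$ is bounded, and $(M_\rho)$ holds at $x$.
\end{enumerate}
If $\rho>0$, suppose also that, for some $r>0$ and $\theta\in[0,1[$, one of the following holds:
\begin{enumerate}[label=\textnormal{(S\arabic*)},leftmargin=3em,itemsep=0pt]
 \item $\rho\norm{u+u'}\leq\theta r$ whenever $\norm w=r$, $u\in T(x^\ast+w)$ and $u'\in T(x^\ast-w)$;
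 \item $\rho\ip{u}{w}\geq-\theta r^2$ whenever $\norm w=r$ and $u\in T(x^\ast+w)$.
\end{enumerate}
Then
\[
 \ran(\Id+cT)=H,\qquad\forall\,c>\rho.
\]
\end{theorem}

The proof rests on two auxiliary results. The first runs Michael's successive approximation scheme on a decreasing sequence of open sets.

\begin{lemma}[Selection under mixed semicontinuity]\label{lem:selection}
Let $X$ be a metric space, $E$ a Euclidean space, and let $\Phi:X\rightrightarrows E$ have nonempty closed convex values. Suppose that at each point $\Phi$ is either lower semicontinuous, or upper semicontinuous with compact value. Then there is a cusco $S$ with $S(x)\subset\Phi(x)$ for all $x\in X$.
\end{lemma}

\begin{proof}
Let $L$ be the set of points of lower semicontinuity; we may assume $L\neq\emptyset$. We construct open sets $O_1\supset O_2\supset\cdots\supset L$ and continuous maps $f_k:O_k\to E$ such that, for $x\in O_k$,
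\begin{equation}\label{eq:approx}
 \dist(f_k(x),\Phi(x))<2^{-k},\qquad \norm{f_k(x)-f_{k-1}(x)}<2^{1-k}.
\end{equation}
For $k=1$, we put $O_0:=X$ and omit every requirement involving $f_0$. At stage $k$, choose for each $a\in L$ a point $y_a\in\Phi(a)$ with $\norm{y_a-f_{k-1}(a)}<2^{1-k}$. There is an open neighborhood $U_a\subset O_{k-1}$ of $a$ on which \eqref{eq:approx} holds with $y_a$ in place of $f_k(x)$. Set $O_k:=\bigcup_aU_a$ and $f_k:=\sum_a\varphi_ay_a$, where $\{\varphi_a\}$ is a locally finite partition of unity on $O_k$ subordinate to $\{U_a\}$. Both inequalities are preserved under convex combinations, so \eqref{eq:approx} holds.

Define
\[
 S(x):=\{v\in\Phi(x):\ \norm{v-f_k(x)}\leq2^{1-k}\text{ for all }k\geq1\text{ with }x\in O_k\}.
\]
By \eqref{eq:approx}, the balls occurring here are nested and meet $\Phi(x)$. Hence $S(x)$ is nonempty, closed and convex. Let $x_n\to x$ and $v_n\in S(x_n)$. For every $k\geq1$ with $x\in O_k$, we have $\limsup_n\norm{v_n-f_k(x)}\leq2^{1-k}$. If $x\in L$, this holds for all $k$, so $v_n$ converges to the only point of $S(x)$. If $x\notin L$, a subsequence converges to some $v\in\Phi(x)$, and the same inequalities give $v\in S(x)$. Thus $S$ is a cusco.
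\end{proof}

\begin{proposition}[Reduction to finite dimensions]\label{prop:reduction}
Let $T$ have nonempty closed convex values, satisfy \eqref{eq:WM} with $x^\ast=0$, and satisfy one of \textnormal{(P1)--(P3)} at each point. Let $c,R,\varepsilon>0$, $B:=\overline B(0,R)$ and $p\notin\ran(\Id+cT)$. Then there are a finite-dimensional subspace $E\neq\{0\}$ containing $p$ and a cusco $S:B\cap E\rightrightarrows E$ such that every $(x,v)\in\gph(S)$ satisfies
\begin{equation}\label{eq:model}
 v\in\overline{P_ET(x)},\qquad x+cv\neq p,\qquad \ip{v}{x}+\rho\norm v^2>-\varepsilon.
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal D$ consist of the nonzero finite-dimensional subspaces containing $p$, directed by inclusion. Call $(E,x,v)$ \emph{critical} if $E\in\mathcal D$, $x\in B\cap E$, $v\in\overline{P_ET(x)}$, and
\[
 \text{(C1)}\quad x+cv=p\qquad\text{or}\qquad\text{(C2)}\quad\ip{v}{x}+\rho\norm v^2\leq-\varepsilon.
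\]
The vectors $v$ in critical triples are uniformly bounded. Indeed, (C1) gives $\norm v\leq(R+\norm p)/c$. If $\rho>0$, (C2) gives $\norm v\leq R/\rho$. If $\rho=0$, (C2) cannot occur, because $\ip{P_Eu}{x}=\ip{u}{x}\geq0$ for $u\in T(x)$.

Equip
\[
 K:=\{(x,s)\in B\times\R:\ \norm x^2\leq s\leq R^2\}
\]
with the product of the weak topology and the usual topology of $\R$. It is a compact Hausdorff space. The map $x\mapsto\hat x:=(x,\norm x^2)$ is continuous from $B$, with the norm topology, into $K$. Since $\norm{x_\alpha-x}^2\leq s_\alpha-2\ip{x_\alpha}{x}+\norm x^2$ for $(x_\alpha,s_\alpha)\in K$,
\begin{equation}\label{eq:kadec}
 (x_\alpha,s_\alpha)\to\hat x\text{ in }K\quad\Longrightarrow\quad\norm{x_\alpha-x}\to0.
\end{equation}
Consider the compact, possibly empty, set
\[
 Z:=\bigcap_{E_0\in\mathcal D}\operatorname{cl}_K\{\hat x:\ (E,x,v)\text{ is critical for some }E\supset E_0\text{ and some }v\}.
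\]

\noindent\emph{Step 1: if $(x,s)\in Z$ and \textnormal{(P1)} fails at $x$, then $s=\norm x^2$ and \textnormal{(P2)} holds at $x$.}
By hypothesis, $(M_\rho)$ holds at $x$. Take as indices the triples $\alpha=(E_0,N,n)$, with $E_0\in\mathcal D$, $N$ a neighborhood of $(x,s)$ and $n\geq1$, directed in the natural way. Choose a critical triple $(E_\alpha,x_\alpha,v_\alpha)$ and $u_\alpha\in T(x_\alpha)$ with
\[
 E_\alpha\supset E_0,\qquad\hat x_\alpha\in N,\qquad\norm{P_{E_\alpha}u_\alpha-v_\alpha}<1/n.
\]
Along a subnet, $v_\alpha\rightharpoonup u$, $\ip{v_\alpha}{x_\alpha}\to\ell$, and the same alternative (C1) or (C2) holds throughout. Every vector of $H$ eventually belongs to $E_\alpha$, and $x_\alpha\in E_\alpha$. Hence $u_\alpha\rightharpoonup u$ and $\ip{u_\alpha}{x_\alpha}\to\ell$. So $(u,d)$, with $d:=\ell-\ip{u}{x}$, is a limit pair at $x$.

Under (C2), weak lower semicontinuity of the norm gives $\ell+\rho\norm u^2\leq-\varepsilon$, contrary to (M2). Thus (C1) holds, and in the limit
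\[
 x+cu=p,\qquad c\ell=\ip{p}{x}-s,\qquad cd=\norm x^2-s\leq0.
\]
As $p\notin\ran(\Id+cT)$, we have $u\notin T(x)$. Then (M1) forces $s=\norm x^2$, and $x_\alpha\to x$ in norm by \eqref{eq:kadec}. Choose $h\in H$ and $\beta<\ip{u}{h}$ with $T(x)\subset\{y:\ip{y}{h}<\beta\}$. Condition (P3) would give $\ip{u_\alpha}{h}<\beta$ eventually, which contradicts $u_\alpha\rightharpoonup u$. Therefore (P2) holds at $x$.

\medskip
\noindent\emph{Step 2: truncation of $T$.}
By Step~1 and \eqref{eq:kadec}, for $(x,s)\in Z$ and $u\in T(x)$,
\begin{equation}\label{eq:lscZ}
 \dist(u,T(x'))\to0\quad\text{as }(x',s')\to(x,s)\text{ in }K.
\end{equation}
Since $Z$ is closed, the map equal to $T(x)$ at $(x,s)\in Z$ and to $H$ on $K\setminus Z$ is lower semicontinuous. Theorem~\ref{thm:michael} gives $g:K\to H$, continuous into the norm topology, with $g(x,s)\in T(x)$ on $Z$. The function $\norm{x+cg(x,s)-p}$ is lower semicontinuous and positive on the compact set $Z$. We can therefore fix $\delta>0$ with
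\begin{equation}\label{eq:delta}
 \norm{x+cg(x,s)-p}>c\delta\ \text{ on }Z,\qquad\delta\bigl(R+2\rho\max_K\norm g\bigr)<\varepsilon.
\end{equation}
By \eqref{eq:lscZ}, the interior $O$ of $\{(x,s)\in K:\dist(g(x,s),T(x))<\delta\}$ contains $Z$. Urysohn's lemma gives a continuous $\chi:K\to[0,1]$ equal to $1$ on $Z$ and to $0$ outside $O$. Put
\begin{equation}\label{eq:trunc}
 T'(x):=\{u\in T(x):\ \chi(\hat x)\norm{u-g(\hat x)}\leq\delta\},\qquad x\in B.
\end{equation}
Each $T'(x)$ is closed and convex. It contains a point where the inequality is strict, because either $\chi(\hat x)=0$ or $\hat x\in O$.

\medskip
\noindent\emph{Step 3: for some $E\in\mathcal D$, no critical triple $(E,x,v)$ has $v\in\overline{P_ET'(x)}$.}
Otherwise, choose such a triple $(E,x_E,v_E)$ for every $E$. Along a subnet, $\hat x_E$ converges to some $(x,s)$, necessarily in $Z$, and the same alternative holds throughout. Set $g_0:=g(x,s)\in T(x)$. We have
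\[
 \chi(\hat x_E)\norm{v_E-P_Eg(\hat x_E)}\leq\delta,\qquad\chi(\hat x_E)\to1,\qquad P_Eg(\hat x_E)\to g_0,
\]
so $\limsup\norm{v_E-g_0}\leq\delta$. Under (C1),
\[
 \norm{x+cg_0-p}\leq\liminf\norm{x_E+cg_0-p}=c\liminf\norm{g_0-v_E}\leq c\delta,
\]
contrary to \eqref{eq:delta}. Under (C2),
\[
 -\varepsilon\geq\ip{v_E}{x_E}+\rho\norm{v_E}^2\geq\ip{g_0}{x_E}+\rho\norm{g_0}^2-(R+2\rho\norm{g_0})\norm{v_E-g_0}.
\]
By \eqref{eq:WM} and \eqref{eq:delta}, the lower limit of the right-hand side exceeds $-\varepsilon$, again a contradiction.

\medskip
\noindent\emph{Step 4: selection.}
Fix $E$ as in Step~3 and let $\Phi(x):=\overline{P_ET'(x)}$ on $B\cap E$. Every point of $\gph(\Phi)$ satisfies \eqref{eq:model}, so it remains to check the hypotheses of Lemma~\ref{lem:selection}. Let $x_n\to x$ in $B\cap E$.

Suppose that (P1) or (P2) holds at $x$, so that $T$ is lower semicontinuous at $x$. If $u\in T'(x)$ satisfies \eqref{eq:trunc} strictly, there are $u_n\in T(x_n)$ with $u_n\to u$, and $u_n\in T'(x_n)$ for large $n$. By convexity, such points $u$ are dense in $T'(x)$. Hence $\Phi$ is lower semicontinuous at $x$.

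Suppose that (P3) holds at $x$, and let $v_n\in\Phi(x_n)$. Choose $u_n\in T'(x_n)$ with $P_Eu_n-v_n\to0$. For every $h\in H$,
\[
 \limsup_n\ip{u_n}{h}\leq\sup_{y\in T(x)}\ip{y}{h}<+\infty.
\]
By the uniform boundedness principle, a subsequence of $\{u_n\}$ converges weakly to some $u$, and $u\in T(x)$ by separation. Weak lower semicontinuity of the norm gives $u\in T'(x)$. Along this subsequence, $v_n\to P_Eu\in\Phi(x)$. Hence $\Phi$ is upper semicontinuous at $x$, with compact value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After a translation, $x^\ast=0$. Suppose that $c>\rho$ and $p\notin\ran(\Id+cT)$.

\medskip
\noindent\emph{Case $\rho=0$.} Take $E$ and $S$ from Proposition~\ref{prop:reduction}, with $R>\norm p$ and $\varepsilon=1$. The first property in \eqref{eq:model} gives $\ip{v}{x}\geq0$ on $\gph(S)$. Thus $\ip{x+t(cv-p)}{x}\geq R^2-R\norm p>0$ for $\norm x=R$, $v\in S(x)$ and $t\in[0,1]$. By (D1) and (D3), $\Id+cS-p$ has a zero, contrary to \eqref{eq:model}.

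\medskip
\noindent\emph{Case $\rho>0$.} With $\mu$ as in \eqref{eq:mu}, choose $\kappa$, $\varepsilon$ and $R>r$ so that
\[
 \max\{\theta,|\mu|\}<\kappa<1,\qquad4\rho\varepsilon=(1-\kappa^2)r^2,\qquad(\kappa-|\mu|)R>2\norm p.
\]
Take $E$ and $S$ from Proposition~\ref{prop:reduction}. Put $G:=\Id+2\rho S$ and $B_s:=B(0,s)\cap E$. By \eqref{eq:identity} and \eqref{eq:model}, every $y\in G(x)$ satisfies $\norm y^2>\norm x^2-(1-\kappa^2)r^2$. Hence
\begin{equation}\label{eq:expand}
 \norm y>\kappa\norm x\qquad\text{whenever }y\in G(x)\text{ and }r\leq\norm x\leq R.
\end{equation}
Since $S(x)\subset\overline{P_ET(x)}$, the map $S$ inherits (S1) or (S2) on $\partial B_r$. We claim that $\deg(G,B_r)\neq0$.

Under (S1), let $\norm x=r$, $y\in G(x)$ and $y'\in G(-x)$. Then $\norm{y+y'}\leq2\theta r$, so
\[
 \norm{(1-t)y-ty'}\geq\norm y-t\norm{y+y'}>(\kappa-\theta)r>0,\qquad t\in[0,\tfrac12].
\]
Thus $G$ is homotopic, without zeros on $\partial B_r$, to the odd cusco $\frac12(G(x)-G(-x))$. Its degree is odd by (D4).

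Under (S2), the homotopy $G+t\theta\Id$, $t\in[0,1]$, has no zero on $\partial B_r$ by \eqref{eq:expand}. Moreover, $\ip{y+\theta x}{x}\geq(1-\theta)r^2>0$ for $\norm x=r$ and $y\in G(x)$. The linear homotopy from $G+\theta\Id$ to $\Id$ therefore gives $\deg(G,B_r)=1$.

This proves the claim. By \eqref{eq:expand} and (D2), $\deg(G,B_R)\neq0$ as well. On $\partial B_R$ we have $\norm{\mu x-(2\rho/c)p}\leq|\mu|R+2\norm p<\kappa R$, so
\[
 G(x)+t\bigl(\mu x-(2\rho/c)p\bigr),\qquad t\in[0,1],
\]
has no zero there. Consequently, the field at $t=1$ has a zero in $B_R$. By \eqref{eq:mu}, this field is $(2\rho/c)(\Id+cS-p)$, which contradicts \eqref{eq:model}.
\end{proof}

\begin{corollary}[The four frameworks]\label{cor:frameworks}
Let $T$ have nonempty closed convex values and satisfy \eqref{eq:WM}. Then $\ran(\Id+cT)=H$ for all $c>\rho$ in each of the following cases:
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em,itemsep=0pt]
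 \item $\rho=0$ and one of \textnormal{(Z1)--(Z4)} holds;
 \item $\rho>0$, \textnormal{(S1)} or \textnormal{(S2)} holds, and $T$ satisfies one of \textnormal{(Z1)--(Z3)}, or satisfies \textnormal{(Z4)} together with \textnormal{(M2)} at every point.
\end{enumerate}
\end{corollary}

\begin{proof}
Framework (Z2) is (P1) at every point. By Remark~\ref{rem:M}, (Z1) gives (P2) and (Z3) gives (P3) everywhere. So does (Z4) give (P3) once (M2) holds, and (M2) is automatic for $\rho=0$.
\end{proof}

Part (a) is \cite[Theorem~3.1]{BLY}. The sphere condition in part (b) can often be read off at $x^\ast$.

\begin{corollary}[Differentiability at one point]\label{cor:diff}
Let $T:H\to H$ be continuous and compact on bounded sets, for instance any continuous map on $\R^n$. If $T$ satisfies \eqref{eq:WM} at a zero $x^\ast$ and is Fr\'echet differentiable at $x^\ast$, then $\ran(\Id+cT)=H$ for every $c>\rho$.
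\end{corollary}

\begin{proof}
Since $T(x^\ast+w)+T(x^\ast-w)=o(\norm w)$, condition (S1) holds for small $r$.
\end{proof}

No relation between $\rho$ and $\norm{T'(x^\ast)}$ is required. Without differentiability, (S2) holds if $\norm u\leq L\norm{x-x^\ast}$ for $x$ on just one sphere about $x^\ast$ and $u\in T(x)$, with $\rho L<1$.

\subsection{Comparison and Sharpness}

Below, $\{e_n\}_{n\geq1}$ is the standard basis of $\ell^2$. Theorem~\ref{thm:main} covers new operators already when $\rho=0$.

\begin{example}[Star-monotone operators outside the four frameworks]\label{ex:outside}
$(a)$: On $\ell^2$, let $Q(x):=\norm x\ip{x}{e_1}e_1$, as in \cite[Example~3.8]{BLY}. Let $W$ be the skew isometry with $We_{2n-1}=e_{2n}$ and $We_{2n}=-e_{2n-1}$. Then $T:=Q+W$ is continuous and star-monotone at $0$. Since $Q$ is compact and $W$ is skew, every limit pair has $d=0$, so (P3) holds everywhere. However, $e_n\rightharpoonup0$ while $\{T(e_n)\}$ has no convergent subsequence, which rules out (Z1)--(Z3). For $x_n:=e_1+e_n$, $n\geq2$, we have $x_n\rightharpoonup e_1$,
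\[
 T(x_n)\rightharpoonup u:=\sqrt2\,e_1+e_2\neq T(e_1),\qquad\ip{T(x_n)}{x_n}=\sqrt2=\ip{u}{e_1},
\]
which rules out (Z4).

\medskip
\noindent$(b)$: Let $f:\R\to\R$ be convex, minimal at $0$, and nondifferentiable exactly on $\mathbb Q$. Enumerate $\sqrt2+\mathbb Q$ as $\{q_n\}_{n\geq1}$, and set $b(q_n):=1-2^{-n}$ and $b:=1$ elsewhere. The operator $T(t):=\partial f(t)+t\,[0,b(t)]$ is star-monotone at $0$. It is upper but not lower semicontinuous at rational points, lower but not upper semicontinuous at each $q_n$, and continuous elsewhere. Theorem~\ref{thm:main} applies, although neither type of semicontinuity holds throughout any open interval.
\end{example}

\begin{example}[Sharpness for $\rho>0$]\label{ex:sharp}
Each operator below satisfies \eqref{eq:WM} at $x^\ast=0$.

\medskip
\noindent$(a)$: \emph{The range $c>\rho$.} Given $0<c\leq\rho$, the map $T(t):=-t/c$ on $\R$ satisfies all hypotheses of Theorem~\ref{thm:main}, with $\theta=0$ in (S1). Yet $\Id+cT=0$.

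\medskip
\noindent$(b)$: \emph{The bound $\theta<1$.} The continuous map $T(t):=-\max\{t,0\}/\rho$, a variant of \cite[Remark~3.10]{BLY}, satisfies (S1) and (S2) with $\theta=1$ for every $r$. Yet $\ran(\Id+cT)=\,]-\infty,0]$ for all $c\geq\rho$.

\medskip
\noindent$(c)$: \emph{Requirement \textnormal{(M2)}.} Let $V$ be the shift $Ve_n=e_{n+1}$ on $\ell^2$ and $T:=V/\rho$. Then $\ip{Tx}{x}\geq-\norm x^2/\rho=-\rho\norm{Tx}^2$. Being bounded and linear, $T$ satisfies (Z4) and (S1). For $c>\rho$, the nonzero vector $y:=\sum_{n\geq1}(-\rho/c)^ne_n$ satisfies $V^\ast y=-(\rho/c)y$, so it is orthogonal to $\ran(\Id+cT)$. Thus (M2) cannot be deleted from Corollary~\ref{cor:frameworks}(b).
\end{example}

The next construction adapts the classical device of obtaining a fixed-point-free map from a closed topological ray \cite{Klee}.

\begin{example}[One exceptional point]\label{ex:onepoint}
There is a locally Lipschitz star-monotone map $T$ on $\ell^2$ that satisfies (P2) and (P3) at all points but one, and for which $\Id+T$ is not surjective.

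Let $\gamma:[0,+\infty[\,\to\ell^2$ be affine between consecutive integers, with $\gamma(0)=0$ and $\gamma(n)=e_n$. Then $\norm{\gamma(t)}\leq1$, $\norm{\gamma(t)}^2\geq\frac12$ for $t\geq1$, and $\gamma(t)\rightharpoonup0$ as $t\to+\infty$. Define
\[
 \tau(x):=\sup_{t\geq0}\max\bigl\{0,\ (t+1)-(t+1)^2\norm{x-\gamma(t)}\bigr\},\qquad k:=\gamma\circ\tau.
\]
The term indexed by $t$ vanishes unless $\norm{x-\gamma(t)}<1/(t+1)$. Since $\liminf_{t\to\infty}\norm{x-\gamma(t)}^2\geq\frac12$, only a bounded set of indices contributes near a given point. Hence $\tau$ is finite and $k$ is locally Lipschitz. Also, $k(x)=0$ for $\norm x\geq2$. The map $k$ has no fixed point, because $x=\gamma(t)$ with $t=\tau(x)$ would give $\tau(x)\geq t+1$.

For $\bar x\neq0$, consider the weak neighborhood $U:=\{x:\ip{x}{\bar x}>\norm{\bar x}^2/2\}$ of $\bar x$. For all large $t$, we have $\norm{x-\gamma(t)}\geq\norm{\bar x}/4$ throughout $U$. So $\tau$ is bounded on $U$, and $k(U)$ is relatively compact.

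Now let $a:=4e_1$ and $T(x):=x-2k(x-a)$. Then $T(x)=x$ for $\norm x\leq2$, and $\ip{T(x)}{x}\geq\norm x^2-2\norm x\geq0$ otherwise. Thus $T$ is star-monotone at $0$. At $x\neq a$, the compactness just proved shows that every limit pair has $d=\lim_\alpha\norm{x_\alpha-x}^2\geq0$, so $(M_0)$ holds at $x$. Finally, $x+T(x)=2a$ would make $x-a$ a fixed point of $k$.
\end{example}

\subsection{Maximally Monotone Summands and the Local Index}

Constrained problems lead to operators with empty and unbounded values. In this subsection,
\begin{equation}\label{eq:sum}
 T=A+F,\qquad A\text{ maximally monotone},\qquad F\text{ a cusco on }H,\text{ compact on bounded sets}.
\end{equation}
We assume that $T$ satisfies \eqref{eq:WM} at one of its zeros, which we translate to $x^\ast=0$. The resolvent $J^A_c:=(\Id+cA)^{-1}$ is nonexpansive and defined on all of $H$, and $J^A_cz$ is jointly continuous in $(c,z)$ for $c>0$ \cite[Chapter~23]{BC}. In the spirit of Robinson's normal map \cite{Robinson}, define the compact field
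\[
 \Psi_c(z):=z+cF(J^A_cz).
\]
Since $x=J^A_cz$ exactly when $z\in x+cA(x)$, we have $\ran\Psi_c=\ran(\Id+cT)$.

\begin{theorem}[Index criterion]\label{thm:index}
For $c>\rho$ and $p\in H$, the degree $\deg(\Psi_c-p,B(0,R))$ is defined for all large $R$. Its eventual value, denoted by $\ind(A,F)$, is independent of $c$ and $p$, and depends only on the restrictions of $A$ and $F$ to a neighborhood of $0$. Moreover:
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em,itemsep=0pt]
 \item if $\ind(A,F)\neq0$, then $\ran(\Id+cT)=H$ for every $c>\rho$;
 \item if $\rho=0$ or $T$ satisfies \textnormal{(S2)}, then $\ind(A,F)=1$;
 \item if $F$ is single-valued near $0$ and Fr\'echet differentiable at $0$, and $J^A_c$ is Fr\'echet differentiable at $-cF(0)$ for some $c>\rho$, then $\ind(A,F)$ is odd.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m_c:=\min\{1,c/\rho-1\}$, with $m_c:=1$ if $\rho=0$. Then $\norm{x+cu}\geq m_c\norm x$ on $\gph(T)$. For $\rho=0$ this follows from the Cauchy--Schwarz inequality. For $\rho>0$ it follows from \eqref{eq:identity} and \eqref{eq:mu}, since $c(1-|\mu|)/(2\rho)=m_c$. Therefore
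\begin{equation}\label{eq:proper}
 y\in\Psi_c(z),\quad x=J^A_cz\quad\Longrightarrow\quad m_c\norm x\leq\norm y,\quad z\in y-cF(x).
\end{equation}
So $z$ stays bounded when $y$ ranges over a bounded set and $c$ over a compact subset of $]\rho,+\infty[$. By (D2) and (D3), the degree is independent of large $R$, of $p$ and of $c$. By \eqref{eq:proper}, every zero of $\Psi_c$ has $J^A_cz=0$. Hence, for every $r>0$ and all large $R$,
\[
 \ind(A,F)=\deg(\Psi_c,\Omega),\qquad\Omega:=\{z\in B(0,R):\ \norm{J^A_cz}<r\}.
\]
The right-hand side involves $A$ and $F$ only on $\overline B(0,r)$.

\medskip
\noindent(a): Apply (D1) to $\Psi_c-p$.

\medskip
\noindent(b): If $\rho>0$, take $r,\theta$ from (S2) and $c>\rho$ with $c\theta<\rho$. If $\rho=0$, take any $r,c>0$. In both cases, $\ip{x+cu}{x}>0$ for $\norm x=r$ and $u\in T(x)$. Choose $f^\ast\in F(0)$ with $-f^\ast\in A(0)$, and consider
\[
 z+c\bigl(tF(J^A_cz)+(1-t)f^\ast\bigr),\qquad t\in[0,1],\quad z\in\overline\Omega.
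\]
Its zeros are bounded independently of $R$. For large $R$, a zero on $\partial\Omega$ must therefore have $\norm x=r$, where $x=J^A_cz$. Writing $z=x+ca$ with $a\in A(x)$, we would get, for some $f\in F(x)$,
\[
 0=t\ip{x+c(a+f)}{x}+(1-t)\ip{x+c(a+f^\ast)}{x}.
\]
This is impossible: both inner products are positive, the second by monotonicity of $A$. Since $-cf^\ast\in\Omega$, (D1) and (D3) give $\ind(A,F)=1$.

\medskip
\noindent(c): By \eqref{eq:proper}, $z^\ast:=-cF(0)$ is the only zero of $\Psi_c$. For some $L$ and all small $x$, we have $\norm{F(x)-F(0)}\leq L\norm x$. Since $z-z^\ast=\Psi_c(z)-c(F(J^A_cz)-F(0))$, \eqref{eq:proper} yields
\[
 \norm{z-z^\ast}\leq(1+cL/m_c)\norm{\Psi_c(z)}\qquad\text{for $z$ near $z^\ast$}.
\]
By the chain rule, $\Psi_c(z^\ast+h)+\Psi_c(z^\ast-h)=o(\norm h)$. Hence the homotopy of compact fields $(1-t)\Psi_c(z^\ast+h)-t\Psi_c(z^\ast-h)$, $t\in[0,\frac12]$, has no zero on a small sphere about $z^\ast$. The assertion follows from (D2)--(D4).
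\end{proof}

For $\rho=0$, the resulting surjectivity belongs to the classical perturbation theory of monotone operators (compare \cite{BH}); the new case is $\rho>0$. The hypothesis on $J^A_c$ in (c) is needed. Indeed, $F(t):=-t/\rho$ and the normal cone $A:=N_{[0,+\infty[}$ satisfy all the other assumptions, but $\ran(\Id+cT)=\,]-\infty,0]$ for $c>\rho$.

For continuous maps on $\R^n$, the index criterion cannot be improved by any hypothesis that concerns only the behavior near $x^\ast$.

\begin{theorem}[Converse]\label{thm:converse}
Let $\rho>0$, and let $T:\R^n\to\R^n$ be continuous and satisfy \eqref{eq:WM} at its zero $x^\ast=0$. Let $\mathcal E$ be the set of continuous maps on $\R^n$ that satisfy the same inequality and agree with $T$ near $0$. The following assertions are equivalent:
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em,itemsep=0pt]
 \item $\ind(0,T)\neq0$;
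 \item $\Id+c\widetilde T$ is surjective for every $\widetilde T\in\mathcal E$ and every $c>\rho$;
 \item for every $\widetilde T\in\mathcal E$, the map $\Id+c\widetilde T$ is surjective for some $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:index} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Suppose that $\ind(0,T)=0$, and put $G:=\Id+2\rho T$. By \eqref{eq:identity}, $\norm{G(x)}\geq\norm x$, and taking $c=2\rho$ in Theorem~\ref{thm:index} gives $\deg(G,B(0,1))=0$. Hopf's theorem \cite{GD} states that a self-map of a sphere with degree zero is homotopic to a constant; for $n=1$, degree zero simply means that $G(1)$ and $G(-1)$ have the same sign. Hence there is a continuous field of unit vectors $\sigma$ on $\{\norm x\geq1\}$ that equals $G/\norm G$ on the unit sphere and equals a constant $e$ for $\norm x\geq2$. Define $\widetilde G:=G$ on the closed unit ball and
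\[
 \widetilde G(x):=\norm x^2\,\norm{G(x/\norm x)}\,\sigma(x)\qquad\text{for }\norm x\geq1.
\]
Then $\widetilde G$ is continuous and $\norm{\widetilde G(x)}\geq\norm x$. By \eqref{eq:identity}, $\widetilde T:=(\widetilde G-\Id)/(2\rho)$ belongs to $\mathcal E$. For $c>0$ and $\norm x\geq2$,
\[
 \ip{x+c\widetilde T(x)}{e}\geq\frac{c}{2\rho}\norm x^2-\Bigl|1-\frac{c}{2\rho}\Bigr|\norm x.
\]
The left-hand side is therefore bounded below on $\R^n$. So $\ran(\Id+c\widetilde T)$ lies in a half-space for every $c>0$, and (c) fails.
\end{proof}

\section{Applications to the Proximal Point Algorithm and Minimax Problems}\label{sec:4}

Given $x_0\in H$, $c>\rho$, $\lambda\in\,]0,2(1-\rho/c)[$ and errors $\eta_k\in H$, the relaxed inexact proximal point algorithm reads
\begin{equation}\label{eq:ppa}
 x_k+\eta_k=y_k+c\xi_k,\qquad\xi_k\in T(y_k),\qquad x_{k+1}=x_k+\eta_k-\lambda c\xi_k.
\end{equation}
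The unrelaxed method $\lambda=1$ is included when $c>2\rho$. The convergence argument below is the standard one (compare \cite{Alc,BLY,EPLP}). What Section~\ref{sec:3} adds is the existence of the iterates.

\begin{corollary}[Well-defined iterations]\label{cor:ppa}
Let $T$ satisfy the hypotheses of Theorem~\ref{thm:main} or of Theorem~\ref{thm:index}\textnormal{(a)}, and let $\sum_k\norm{\eta_k}<+\infty$. Then every step of \eqref{eq:ppa} can be performed. With $\beta:=\lambda c\,(2(c-\rho)-\lambda c)>0$, every resulting sequence satisfies
\[
 \beta\sum_{k\geq0}\norm{\xi_k}^2\leq\Bigl(\norm{x_0-x^\ast}+\sum_{k\geq0}\norm{\eta_k}\Bigr)^2.
\]
Suppose also that \eqref{eq:WM} holds at every zero of $T$, and that $z_n\rightharpoonup z$, $u_n\to0$, $u_n\in T(z_n)$ imply $0\in T(z)$. Then $\{x_k\}$ converges weakly to a zero of $T$.
\end{corollary}

\begin{proof}
The steps exist because $\Id+cT$ is surjective. Let \eqref{eq:WM} hold at $z$. Then $\ip{\xi_k}{x_k+\eta_k-z}\geq(c-\rho)\norm{\xi_k}^2$, and hence
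\[
 \norm{x_{k+1}-z}^2+\beta\norm{\xi_k}^2\leq\norm{x_k+\eta_k-z}^2\leq(\norm{x_k-z}+\norm{\eta_k})^2.
\]
It follows that $a_k:=\norm{x_k-z}+\sum_{j\geq k}\norm{\eta_j}$ satisfies $a_{k+1}^2+\beta\norm{\xi_k}^2\leq a_k^2$. This gives the estimate and the convergence of $\norm{x_k-z}$. Since $\xi_k\to0$ and $x_k-y_k\to0$, the additional hypotheses make every weak sequential cluster point of $\{x_k\}$ a zero of $T$. Opial's lemma \cite[Lemma~2.47]{BC} completes the proof.
\end{proof}

Finally, consider $\min_{x\in X}\max_{y\in Y}\mathcal L(x,y)$, where $X\subset\R^m$ and $Y\subset\R^n$ are convex polyhedra, possibly unbounded, and $\mathcal L$ is continuously differentiable on $\R^{m+n}$. The coupling need not be bilinear. Set
\[
 C:=X\times Y,\qquad F:=(\nabla_x\mathcal L,-\nabla_y\mathcal L),\qquad T_{\mathcal L}:=N_C+F.
\]

\begin{corollary}[Minimax problems with a weak Minty solution]\label{cor:minimax}
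Let $T_{\mathcal L}$ satisfy \eqref{eq:WM} at a zero $a$. Suppose that $F$ is differentiable at $a$ and that $-F(a)\in\ri N_C(a)$, the latter being automatic without constraints. Then $\Id+cT_{\mathcal L}$ is surjective for every $c>\rho$, and Corollary~\ref{cor:ppa} applies.
\end{corollary}

\begin{proof}
Let $C_0$ be the face of $C$ with $a\in\ri C_0$. The normal cone is constant on $\ri C_0$ and spans the orthogonal complement of the direction space of $C_0$. Hence $\ri C_0+\ri N_C(a)$ is an open set containing $a-cF(a)$. On this set the resolvent of $N_C$, which is the projection onto $C$, coincides with the projection onto the affine hull of $C_0$. It is thus differentiable at $a-cF(a)$. After translating $a$ to $0$, apply Theorem~\ref{thm:index}(c) and (a).
\end{proof}

\section{Conclusions}\label{sec:5}

The four surjectivity frameworks of \cite{BLY} are special cases of one theorem with pointwise hypotheses. That theorem extends to the weak Minty condition on the optimal range $c>\rho$, given an inequality on one sphere. For continuous maps on $\R^n$, a vanishing index at the weak Minty solution is the only obstruction, and differentiability at that point removes it.

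We have not proved an infinite-dimensional version of Theorem~\ref{thm:converse}, and we do not know whether (M2) may be restricted to limit pairs with $d<0$.

\end{document}
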